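\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\EE{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Reversibility and transcendence]{Reversibility of the entropy power inequality and the transcendence of the weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ and $Y$ be independent identically distributed random vectors in $\RR^n$ with finite entropy, and suppose that the entropy power inequality can be reversed for one weighted sum $X+\lambda Y$. We determine how far $X$ may then be from the normal laws in the entropic Ruzsa distance. Let $t$ bound the Ruzsa distance between $X$ and $\lambda X$. For large $t$, the worst case over all dimensions is Mahler's order function of $\lambda$, up to absolute constant factors in its argument. It is finite for all $t$ exactly when $\lambda$ is transcendental, and it is of order $t^2$ for almost every $\lambda$. Consequently, such a bound for one transcendental weight can replace convexity in the reverse entropy power inequality, at the price of a constant that necessarily depends on the dimension.
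\end{abstract}

\maketitle

\section{The reversibility problem for a weighted sum}

The entropy and the entropy power of a random vector $X$ in $\RR^n$ with density $f$ are
$$
h(X)=-\int_{\RR^n} f\log f,\qquad H(X)=e^{2h(X)/n}.
$$
For independent summands, the inequality of Shannon and Stam states that $H(X+Y)\ge H(X)+H(Y)$. Bobkov and Madiman \cite{BM1} extended Milman's reverse Brunn--Minkowski inequality \cite{Mil} by proving that
\begin{equation}\label{repi}
\inf_{T_1,T_2}H(T_1X+T_2Y)\le C\,\big(H(X)+H(Y)\big)
\end{equation}
for log-concave, and more generally for sufficiently convex, distributions. Here $T_1,T_2$ run over the volume-preserving linear maps. In \cite{BM2} they posed the general problem of deciding when \eqref{repi} holds, and asked whether convexity may be dropped. They observed that within their class no maps are needed for identically distributed summands. They also showed that both forms of the reverse inequality fail over the class of all convex measures on the line. Thus some hypothesis is necessary.

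We ask whether reversibility for identically distributed summands can itself serve as this hypothesis. Fix a real weight $\lambda\ne0$, let $Y$ be an independent copy of $X$, and assume only that $h(X)$ is finite and
\begin{equation}\label{hyp}
H(X+\lambda Y)\le K\,\big(H(X)+H(\lambda Y)\big).
\end{equation}
Must $X$ behave like a normal vector when it is added to other random vectors? The answer depends on the arithmetic nature of $\lambda$.

For independent $X$ and $Y$ with finite entropies, put
$$
d(X,Y)=h(X+Y)-\tfrac12h(X)-\tfrac12h(Y).
$$
This depends only on the two laws, and apart from the sign of $Y$ it is the entropic Ruzsa distance \cite{KM}. It satisfies the triangle inequality, and $d\ge\frac n2\log2$ by the entropy power inequality. Condition \eqref{hyp} says that
$$
d(X,\lambda X)\le t,\qquad t=\tfrac n2\log\big(K(|\lambda|+|\lambda|^{-1})\big).
$$
Since $\lambda$ and $1/\lambda$ play the same role, we assume throughout that $0<|\lambda|\le1$. Define
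$$
\rho(X)=\inf_Z d(X,Z),\qquad
\omega_\lambda(t)=\sup\big\{\rho(X):\ d(X,\lambda X)\le t\big\}.
$$
The infimum is over the non-degenerate normal vectors $Z$. The supremum is over all $X$ with finite entropy in all dimensions, and is taken to be $0$ if there are none.

For a non-zero polynomial $p\in\ZZ[x]$, let $\|p\|$ be the sum of the absolute values of its coefficients, and call $\deg p+\log\|p\|$ its \emph{size}. The function
$$
\Phi_\lambda(u)=\max\Big\{\log\frac1{|p(\lambda)|}:\ p \text{ has size at most } u\Big\}\in[0,\infty]
$$
is the best transcendence measure of $\lambda$. Up to normalization, and on a logarithmic scale, it is Mahler's order function \cite{Mah}.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for $0<|\lambda|\le1$,
$$
\Phi_\lambda(t/C)\ \le\ \omega_\lambda(t)\ \le\ \Phi_\lambda(Ct).
$$
The upper bound holds for all $t>0$, and the lower bound for $t\ge C(1+\log\frac1{|\lambda|})$.
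\end{theorem}

No moment, smoothness or shape condition is imposed on $X$. From now on, $C$ and $c$ denote positive absolute constants that may change from line to line.

\begin{corollary}\label{arith}
The function $\omega_\lambda$ is finite everywhere if and only if $\lambda$ is transcendental. For almost every $\lambda$, we have $ct^2\le\omega_\lambda(t)\le Ct^2$ for all $t\ge t_0(\lambda)$. For $\lambda=1/\pi$, we have $\omega_\lambda(t)=O(t^2\log^2t)$ as $t\to\infty$.
\end{corollary}

The function $\omega_\lambda$ governs the constant in \eqref{repi}.

\begin{corollary}\label{rev}
Let $X$ and $Y$ be independent random vectors in $\RR^n$ with finite entropies, such that $d(X,\lambda X)\le t$ and $d(Y,\lambda Y)\le t$. Then
$$
\inf_{T_1,T_2}H(T_1X+T_2Y)\le e^{R/n}\big(H(X)+H(Y)\big)
$$
with $R=12\,\omega_\lambda(t)\le\Phi_\lambda(Ct)$. Any $R$ that works for all such pairs, in all dimensions, is at least $2\omega_\lambda(t)-2t$, provided such pairs exist.
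\end{corollary}

There is also a substitute for Milman's ellipsoid. We write $|A|$ for the volume of $A$.

\begin{corollary}\label{sets}
Let $A\subset\RR^n$ be a compact set of positive volume with $|A+\lambda A|\le e^t|A|^{1/2}|\lambda A|^{1/2}$. Then $A$ is covered by at most $\exp\Phi_\lambda(Ct)$ translates of an ellipsoid of volume $|A|$.
\end{corollary}

Quantitative stability of the entropy power inequality has been established under a spectral gap or a log-concavity assumption \cite{BBN,CFP,EM}. Without such assumptions, qualitative stability is proved in \cite{GK,EGK}, and in \cite{EGK} also for the Ruzsa distance. The latter results concern the limit $K\to1$ in a fixed dimension, where the arithmetic of the weight plays no role. Theorem~\ref{main} allows an arbitrary $K$.

The closest relative of Theorem~\ref{main} is in additive combinatorics. Konyagin and {\L}aba \cite{KL} initiated the study of $S+\lambda S$ for finite $S\subset\RR$ and transcendental $\lambda$. Conlon and Lim \cite{CL} proved the optimal bound $\#(S+\lambda S)\ge e^{c\sqrt{\log\#S}}\,\#S$, conjectured by Krachun and Petrov. There only exact coincidences of sums count, so all transcendental numbers behave alike. For densities, approximate coincidences at every scale count as well. We recover the theorem of Conlon and Lim in Section~\ref{sec:rmk}. The idea of combining small values of integer polynomials with entropy at different scales is familiar from work on Bernoulli convolutions \cite{Hoc,BV}.

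We use no structure theorem of Freiman type. Its place is taken by the following inequality.

\begin{theorem}\label{height}
Let $X$ and $Y$ be independent identically distributed random vectors in $\RR^n$ with finite entropy, and let $0<|\lambda|\le1$. If $p\in\ZZ[x]$ has size at most $u$, where $u\ge1$, then
$$
h\big(X+p(\lambda)Y\big)-h(X)\le150\,u\,d(X,\lambda X).
$$
\end{theorem}

For constant polynomials, logarithmic bounds of this kind go back to Bukh \cite{Buk}; see \cite{MK} for entropy. Applying them one coefficient at a time produces the product of $\deg p$ and $\log\|p\|$. It is essential for us that Theorem~\ref{height} has their sum.

Theorem~\ref{height} is proved in Section~\ref{sec:height}. Section~\ref{sec:fisher} contains two lemmas on Fisher information. The two halves of Theorem~\ref{main} are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}, and the corollaries in Section~\ref{sec:cor}.

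\section{A sumset inequality for polynomial weights}\label{sec:height}

Summands are independent unless otherwise stated. When $h(X)$ is finite, write
$$
[Y:X]=h(X+Y)-h(X)=I(Y;X+Y)\in[0,\infty],
$$
where $I$ is mutual information. Up to the sign of $Y$, this is the Ruzsa divergence of \cite{MK}. It depends only on the two laws, and $2d(X,Y)=[X:Y]+[Y:X]$. In particular, $|h(X)-h(Y)|\le2d(X,Y)$.

Call $X$ \emph{regular} if it is the sum of a bounded random vector and a non-degenerate normal one. The first lemma reduces our upper bounds to this case. We use the fact that mutual information is lower semicontinuous under weak convergence of joint laws.

\begin{lemma}\label{approx}
Let $X$ have finite entropy.

{\rm(a)} There are regular $X_k$ converging weakly to $X$ such that $\limsup d(X_k,\lambda X_k)\le d(X,\lambda X)$.

{\rm(b)} Let $X_k\to X$ weakly, and let $Z_k$ be centered normal vectors with $d(X_k,Z_k)\le R<\infty$. Then a subsequence of $Z_k$ converges to a non-degenerate normal vector $Z$, and $d(X,Z)\le R$.
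\end{lemma}

\begin{proof}
(a) Let $Y$ be a copy of $X$, and put $S=X+\lambda Y$ and $\Omega=\{|X|,|Y|\le k\}$. Then $\mathbb P(\Omega)\,I(X;S\,|\,\Omega)$ exceeds $I(X;S)$ by at most the entropy of the indicator of $\Omega$, which tends to zero. The same holds for $I(Y;S)$. So it suffices to condition $X$ on $|X|\le k$ and then add a small normal vector. The last step changes the entropies involved by arbitrarily little, since the second moments are now finite.

(b) Let $v_k$ be a convergent sequence of unit vectors, and let $\sigma_k^2$ be the variance of $\langle Z_k,v_k\rangle$. The pairs
$$
\big(\langle X_k,v_k\rangle,\langle X_k+Z_k,v_k\rangle\big),\qquad
\sigma_k^{-1}\big(\langle Z_k,v_k\rangle,\langle X_k+Z_k,v_k\rangle\big)
$$
have mutual information at most $2R$. If $\sigma_k$ tended to $0$ or $\infty$ along a subsequence, one of them would converge to $(\xi,\xi)$ with $\xi$ non-atomic. This is impossible, as $I(\xi;\xi)=\infty$. So the covariances stay in a compact set of positive definite matrices, and semicontinuity finishes the proof.
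\end{proof}

Submodularity of the entropy of sums \cite{Mad} states that $[Y:X+Z]\le[Y:X]$. It implies
\begin{equation}\label{tri}
[Y+Z:X]\le[Y:X]+[Z:X],\qquad [Z:X]\le[Z:Y]+[Y:X].
\end{equation}
For the next two estimates, assume finite second moments. Let $W=(W_1,\dots,W_r)$ have arbitrarily dependent components, and let $U_1,\dots,U_r$ be independent of each other and of $W$. Then
\begin{equation}\label{dep}
\Big[\sum W_i:\sum U_i\Big]\le I\big(W;(W_i+U_i)_{i\le r}\big)\le\sum\,[W_i:U_i],
\end{equation}
by data processing and subadditivity of entropy. Writing $\delta(X)=d(X,\lambda X)$, we also have
\begin{equation}\label{basic}
[\lambda X:X]\le\delta(X),\qquad [X:X]\le2\delta(X),\qquad[-2X:X]\le6\,[X:X].
\end{equation}
The first bound holds since $|\lambda|\le1$, and the second follows from \eqref{tri}. For the third, let $X',X''$ be copies of $X$. Then
$$
h(X-X')+h(X'')\le h(X+X'',X'+X'')\le2h(X+X'),
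$$
so $[-X:X]\le2[X:X]$. Now \eqref{tri} and \eqref{dep} give
$$
[-2X:X]\le[-2X:X+X']+[X+X':X]\le2[-X:X]+2[X:X].
$$

A \emph{labelled vector} is a random vector $X$ with finite second moment, together with a jointly distributed label $\xi$ such that $h(X|\xi)$ is finite. For labelled vectors, every entropy and mutual information is understood to be conditional on the labels. Independent copies carry independent labels, and a sum carries the labels of all its summands. Conditioning on the labels and averaging shows that \eqref{tri}--\eqref{basic} and the bound $\delta(X)\ge\frac n2\log2$ remain true.

For a sum $S_m$ of $m$ copies of $X$, the quantity $\delta(S_m)$ may be of order $m\,\delta(X)$. The next lemma removes the factor $m$ by conditioning. It relies on the fibring argument of Gowers, Green, Manners and Tao \cite{GGMT}.

\begin{lemma}\label{clean}
For every labelled vector $X$ and every $m\ge1$, there is a labelled vector $X^*$ such that the sum $S^*$ of $m$ copies of $X^*$ satisfies
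$$
\delta(X^*)\le\delta(X),\qquad\delta(S^*)\le2\delta(X),\qquad d(X,X^*)\le3m\,\delta(X).
$$
\end{lemma}

\begin{proof}
Let $X_1,Y_1,\dots,X_m,Y_m$ be copies of $X$, with partial sums $S_j=X_1+\dots+X_j$ and $S'_j=Y_1+\dots+Y_j$. If $\delta(S_m)\le2\delta(X)$, take $X^*=X$. Otherwise $m\ge2$. For $2\le j\le m$, let $F_j$ be the vector $X_j$, labelled by $S_j$ together with the labels of $X_1,\dots,X_j$. Since
$$
h(F_j)=h(X)+h(S_{j-1})-h(S_j),
$$
we have $m\,h(X)=h(S_m)+\sum_{j=2}^mh(F_j)$. The same identity for $X+\lambda Y$ reads
$$
m\,h(X_1+\lambda Y_1)=h(S_m+\lambda S_m')+\sum_{j=2}^mh(X_j+\lambda Y_j\,|\,S_j+\lambda S_j').
$$
Conditioning on the pair $(S_j,S_j')$ can only decrease the last terms. Subtracting the two identities, we get
$$
m\,\delta(X)\ge\delta(S_m)+\sum_{j=2}^m\delta(F_j).
$$
Hence some $F=F_j$ has $\delta(F)\le\frac{m-2}{m-1}\,\delta(X)\le(1-\frac1m)\,\delta(X)$. Moreover, $[F:X]\le[X:X]$ and $h(X)-h(F)=[X:S_{j-1}]\le[X:X]$. Therefore
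$$
d(X,F)=[F:X]+\tfrac12\big(h(X)-h(F)\big)\le3\delta(X).
$$
Replace $X$ by $F$ and repeat. The procedure stops because $\delta\ge\frac n2\log2$. The total distance travelled is at most $3\delta(X)\sum_{k\ge0}(1-\frac1m)^k=3m\,\delta(X)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{height}]
By Lemma~\ref{approx}(a) and semicontinuity, we may assume that $X$ is regular. We may also assume that $p(\lambda)\ne0$. Put $\delta=\delta(X)$, $m=\deg p+1$ and $p(x)=\sum_{j<m}a_jx^j$. Take $X^*$ and $S^*$ from Lemma~\ref{clean}, so that $[S^*:S^*]\le4\delta$.

Let $Y^*,X_0,\dots,X_{m-1}$ be copies of $X^*$, and define
$$
O_j=\lambda^jY^*+(-1)^jX_j,\qquad V=\sum_{j<m}(-1)^ja_jX_j.
$$
Then $p(\lambda)Y^*+V=\sum a_jO_j$ and $O_j-\lambda O_{j-1}=(-1)^j(X_j+\lambda X_{j-1})$. Consequently,
\begin{align*}
[p(\lambda)X^*:V]&\le I(Y^*;O_0,\dots,O_{m-1})\\
&\le h(O_0)+\sum_{j=1}^{m-1}h(O_j-\lambda O_{j-1})-m\,h(X^*)\le2m\delta.
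\end{align*}

Next, expand the coefficients in base $-2$:
$$
(-1)^ja_j=\sum_{i<r}\varepsilon_{ij}(-2)^i,\qquad\varepsilon_{ij}\in\{0,1\},\quad r\le3+\log_2\|p\|.
$$
Thus $V=\sum_i(-2)^i\sum_j\varepsilon_{ij}X_j$, and each inner sum is part of a sum of $m$ copies of $X^*$. Let $U=\sum_{i<r}(-2)^iS^{(i)}$, where the $S^{(i)}$ are copies of $S^*$. By \eqref{dep},
$$
[V:U]\le r\,[S^*:S^*]\le4r\delta.
$$
Adding the terms of $U$ one at a time and using submodularity, we obtain
$$
[U:S^*]\le[S^*:S^*]+(r-1)[-2S^*:S^*]\le24r\delta.
$$
Also $[S^*:X^*]\le2m\delta$, and $[p(\lambda)X:p(\lambda)X^*]+[X^*:X]=2d(X,X^*)\le6m\delta$. Chaining these bounds by \eqref{tri} gives
$$
[p(\lambda)X:X]\le(10m+28r)\,\delta\le(94+41u)\,\delta\le150\,u\delta.\qedhere
$$
\end{proof}

\section{Fisher information across scales}\label{sec:fisher}

In this section $Z$ is standard normal, $I_n$ is the identity matrix, and symmetric matrices are compared as quadratic forms. For regular $X$ and $s\in\RR$, put
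$$
P_X(s)=e^s\,\mathcal J(X+e^{s/2}Z)={\rm Cov}\big(\EE[Z\,|\,e^{-s/2}X+Z]\big),\qquad Q_X=I_n-P_X,
$$
where $\mathcal J$ is the Fisher information matrix. The function $P_X$ is smooth, satisfies $0\le P_X\le I_n$, and tends to $0$ as $s\to-\infty$. Informally, $Q_X(s)$ records the directions in which $X$ is spread out at scale $e^{s/2}$. For regular $X$ and $Y$,
\begin{equation}\label{stam}
P_{aX}(s)=P_X(s-\log a^2),\qquad P_{X+Y}\le P_X,\qquad P_X'\le P_XQ_X.
\end{equation}
The last two relations follow from the matrix form of Stam's inequality, $\mathcal J(U+V)^{-1}\ge\mathcal J(U)^{-1}+\mathcal J(V)^{-1}$; see \cite{Zam}. For the third, take $V$ to be a small normal vector.

Let $Z_\Sigma$ be normal with covariance $\Sigma$. By de Bruijn's identity \cite{Bar,PV}, the gradient of $h(X+Z_\Sigma)$ with respect to $\Sigma$ is $\frac12\mathcal J(X+Z_\Sigma)$. Integrating along $\Sigma=e^sI_n$, we have
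\begin{equation}\label{debr}
\int_\RR\tr(P_X-P_Y)=2\big(h(Y)-h(X)\big),
\end{equation}
\begin{equation}\label{dist}
\int_{-\infty}^0\tr P_X+\int_0^\infty\tr Q_X=4\,d(X,Z).
\end{equation}

The next lemma says that small doubling makes $P_X(s)$ nearly a projection at most scales. It is in the spirit of Hochman's inverse theorem \cite{Hoc} and, in the log-concave case, of \cite{EM}. Hermite expansions of the score were used for a related purpose in \cite{CS}.

\begin{lemma}\label{proj}
For regular $X$, we have $\int_\RR\tr(P_XQ_X)\le8\,[X:X]$.
\end{lemma}

\begin{proof}
Let $Y$ be a copy of $X$. By \eqref{debr}, it suffices to show that at every $s$
\begin{equation}\label{pointwise}
\tr(P_XQ_X)\le2\tr(P_X-P_{X+Y})+2\tr\big(P_X-P_{(X+Y)/\sqrt2}\big).
\end{equation}
By scaling we may take $s=0$. Write $g(X+Z)=\EE[Z\,|\,X+Z]$ and $\bar g(z)=\EE\,g(X+z)$. Expand $\bar g=\sum_{k\ge1}g_k$ into Hermite components of degree $k$. Since $\EE\,g(X+Z)Z^{\sf T}=P_X$, we have $g_1(z)=P_Xz$. Put $b_k=\EE|g_k(Z)|^2$ and $b=\sum_{k\ge2}b_k$.

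Given $X+Y+Z$, both $g(X+Z)$ and $g(Y+Z)$ have conditional expectation $\EE[Z\,|\,X+Y+Z]$. Each is at squared $L^2$-distance $\tr(P_X-P_{X+Y})$ from it. Hence
\begin{align*}
4\tr(P_X-P_{X+Y})&\ge\EE|g(X+Z)-g(Y+Z)|^2\\
&=2\tr P_X-2\,\EE|\bar g(Z)|^2=2\tr(P_XQ_X)-2b.
\end{align*}

Now let $Z'$ be a copy of $Z$, and put $G=(g(X+Z)+g(Y+Z'))/\sqrt2$. Given $X+Y+Z+Z'$, the vectors $G$ and $(Z+Z')/\sqrt2$ have the same conditional expectation, which we call $\widehat G$. Thus $\tr(P_X-P_{(X+Y)/\sqrt2})=\EE|G-\widehat G|^2$. Averaging over $X$ and $Y$ turns $G$ into $(\bar g(Z)+\bar g(Z'))/\sqrt2$ and $\widehat G$ into a function of $Z+Z'$. The projection of the former onto the functions of $Z+Z'$ is $\sum_k2^{(1-k)/2}g_k((Z+Z')/\sqrt2)$. Therefore
$$
\EE|G-\widehat G|^2\ge\sum_{k\ge1}(1-2^{1-k})\,b_k\ge b/2.
$$
The two estimates give \eqref{pointwise}.
\end{proof}

We also need a statement about matrix functions. If such a function is nearly increasing, is nearly a projection, and has average $\frac12I_n$ on a symmetric interval, then it is close to the step function with a jump at the origin. The point is that the constant does not depend on $n$.

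\begin{lemma}\label{matrix}
Let $P$ and $E$ be continuous symmetric matrix functions on $[-T,T]$, with $0\le P\le I_n$, $E\ge0$ and $\int_{-T}^TP=TI_n$. Put $Q=I_n-P$, and suppose that
\begin{equation}\label{mono}
P(s)\le P(s')+E(s)+E(s')
\end{equation}
for $s\le s'$. Then
$$
\int_{-T}^0\tr P=\int_0^T\tr Q\le C\,\Theta,\qquad\text{where}\quad\Theta=\int_{-T}^T\tr(PQ+E).
$$
\end{lemma}

\begin{proof}
Adding $\varepsilon I_n$ to $E$, we may assume that $E>0$. Note that \eqref{mono} implies
\begin{equation}\label{inv}
\tr\big(P(s)Q(s')\big)\le\tr\big(P(s')Q(s')+E(s)+E(s')\big).
\end{equation}
Put $M=\int_{-T}^0P=\int_0^TQ$ and $\theta=7/8$. Split $(0,T]$ into the blocks $(\theta^{k+1}T,\theta^kT]$, $k\ge0$. Let $R_1(x)$, $R_2(x)$ and $F(x)$ be the averages of $P(-y)$, $Q(y)$ and $E(y)+E(-y)$, respectively, over $y$ in the block containing $x$. All integrals below are over $(0,T]$, unless indicated.

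We have $\int R_i=M$. The matrix $D=\int F$ satisfies $\tr D\le\Theta$ and $xF(x)\le8D$. By \eqref{mono},
\begin{equation}\label{blocks}
R_1+R_2\le I_n+F,\qquad R_i(x)\le R_i(y)+F(x)+F(y)\quad(y\le x).
\end{equation}
We estimate $\mu=\int\tr(R_1^2+R_2^2)$ from both sides.

The points $x$ and $\theta x$ lie in adjacent blocks, so \eqref{inv} gives
$$
\int\tr\big[R_i(x)\big(I_n-R_i(\theta x)\big)\big]\,dx\le C\Theta.
$$
By \eqref{blocks} and $0\le R_i\le I_n$,
$$
\tr\big[R_i(x)\big(R_i(\theta x)-R_i(x)\big)\big]\le\tr\big[R_i(\theta x)-R_i(x)+F(x)+F(\theta x)\big].
$$
The integral of the right-hand side is at most $\frac17\tr M+C\Theta$. Adding the two bounds gives $\int\tr(R_i-R_i^2)\le\frac17\tr M+C\Theta$, and so
\begin{equation}\label{mulow}
\mu\ge\tfrac{12}7\tr M-C\Theta.
\end{equation}

For the other direction, put $G_i(x)=9D+\int_0^xR_i$, $L=G_i(T)=M+9D$ and $B=L^{-1/2}$. Integrating \eqref{blocks} over $0<y<x$ gives $xR_i(x)\le G_i(x)$. Hence
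$$
\int x\tr(BR_iBR_i)\,dx\le\int\tr(BG_iBG_i')\le\tfrac12\tr(BLBL)=\tfrac12\tr L.
$$
Since $\tr(BR_i^2)=\tr(R_i^{1/2}BR_i^{1/2}\cdot R_i)$, we have
$$
2\sqrt x\,\tr(BR_i^2)\le x\tr(BR_iBR_i)+\tr R_i^2.
$$
Let $e_k$ be an orthonormal basis of eigenvectors of $L$, with eigenvalues $L_k$, and put $w_k=\langle(R_1^2+R_2^2)e_k,e_k\rangle$. The last two displays show that
$$
\sum_k\int\sqrt{x/L_k}\;w_k(x)\,dx\le\tfrac12\tr L+\tfrac12\mu.
$$
On the other hand, $0\le w_k\le1+\langle Fe_k,e_k\rangle$ by \eqref{blocks}. Thus
$$
\sum_k\int\big(1-\sqrt{x/L_k}\,\big)w_k(x)\,dx\le\sum_k\int_0^{L_k}\big(1-\sqrt{x/L_k}\,\big)\,dx+\tr D\le\tfrac13\tr L+\Theta.
$$
Adding, we find that $\mu\le\frac53\tr L+2\Theta\le\frac53\tr M+C\Theta$. Since $\frac53<\frac{12}7$, comparison with \eqref{mulow} proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{main}: the upper bound}\label{sec:upper}

Write $\Phi=\Phi_\lambda$. This function is non-decreasing, and
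\begin{equation}\label{phi}
\Phi(ku)\ge k\,\Phi(u)\quad(k=1,2,\dots),\qquad\Phi(u)\ge u^2/40\quad(u\ge12).
\end{equation}
The first bound follows by taking powers of a polynomial. For the second, let $\mathcal B(m,N)$ be the set of polynomials of degree less than $m$ with coefficients in $\{0,\dots,N-1\}$. Take $m=\lfloor u/3\rfloor$ and $N=2^m$. By the pigeonhole principle, two members of $\mathcal B(m,N)$ have values at $\lambda$ within $mN^{1-m}$ of each other. Their difference has size at most $3m$, and $m(m-1)\log2-\log m\ge u^2/40$.

By \eqref{phi} and Lemma~\ref{approx}, it suffices to prove the following. If $X$ is regular and $d(X,\lambda X)\le\delta$, then $d(X,Z)\le C\Phi(C\delta)$ for some normal $Z$. Note that $\delta\ge\frac12\log2$.

For $j\ge1$, put
$$
u_j=2^{j+3},\qquad\ell_j=2\Phi(u_j),\qquad r_j=\Phi(u_j)/u_j.
$$
Let $J$ be the least index with $u_J\ge24000\,\delta$. Then $u_J\le C\delta$, so we may assume that $\Phi(u_J)<\infty$. By \eqref{phi}, we have $\ell_{j+1}\ge2\ell_j$ and $r_{j+1}\ge r_j\ge u_j/40$.

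\smallskip\noindent{\bf Choice of the normal vector.}
Put $T=\ell_J/2$, and consider
$$
\Psi(\Sigma)=\int_{-T}^Td(X,e^{s/2}Z_\Sigma)\,ds
$$
on positive definite matrices. By the triangle inequality, $d(X,Z_\Sigma)$ is bounded along a minimizing sequence. So Lemma~\ref{approx}(b) shows that the minimum is attained. After a linear change of variables, it is attained at $\Sigma=I_n$. Write $P=P_X$ and $Q=Q_X$. The gradient of $\Psi$ at $I_n$ is $\int_{-T}^T(\frac12P-\frac14I_n)$, whence
\begin{equation}\label{bal}
\int_{-T}^TP=TI_n.
\end{equation}

\smallskip\noindent{\bf Monotonicity under the shifts $\ell_j$.}
For $1\le j\le J$, choose a polynomial of size at most $u_j$ whose value $\varepsilon_j$ at $\lambda$ satisfies $\varepsilon_j^2=e^{-\ell_j}$. Let $Y$ be a copy of $X$, and put $D_j=P-P_{X+\varepsilon_jY}$. By \eqref{stam}, $D_j\ge0$ and $P_{X+\varepsilon_jY}(s)\le P_{\varepsilon_jY}(s)=P(s+\ell_j)$. Together with \eqref{debr} and Theorem~\ref{height}, this gives
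\begin{equation}\label{shift}
P(s+\ell_j)-P(s)\ge-D_j(s),\qquad\frac1{\ell_j}\int_\RR\tr D_j\le\nu_j:=\frac{150\,\delta}{r_j}.
\end{equation}
Our choice of $J$ ensures that $\nu_J\le1/4$.

\smallskip\noindent{\bf Monotonicity under all shifts up to $\ell_J$.}
Let $\xi_j$ be the sum of independent random variables uniformly distributed on $[0,\ell_1],\dots,[0,\ell_j]$, with $\xi_0=0$. Put $P_j(s)=\EE P(s+\xi_j)$ and $\nu_0=16\delta$. For $0\le j<J$ there is a matrix function $N_j\ge0$ such that
$$
P_j'\ge-N_j,\qquad\int_\RR\tr N_j\le\nu_j.
$$
Indeed, for $j\ge1$ take $N_j(s)=\ell_j^{-1}\EE D_j(s+\xi_{j-1})$ and use \eqref{shift}. For $j=0$ take $N_0=PQ-P'$ and use \eqref{stam} and Lemma~\ref{proj}. Define
$$
E_j(s)=\int_{s-2\ell_{j+1}}^{s+\ell_{j+1}}N_j,\qquad E=\sum_{j=0}^{J-1}E_j.
$$
We claim that \eqref{mono} holds whenever $0\le s'-s\le\ell_J$.

Let $\tau_0=0$ and $\tau_j=\ell_1+\dots+\ell_j\le2\ell_j$. Since $P_{i+1}(s)$ is the average of $P_i$ over $[s,s+\ell_{i+1}]$,
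$$
P_i(s)\le P_{i+1}(s)+E_i(s),\qquad P_{i+1}(s'-\tau_{i+1})\le P_i(s'-\tau_i)+E_i(s').
$$
Choose $j<J$ with $\tau_j\le s'-s\le\tau_{j+1}$. Then also
$$
P_j(s)\le P_j(s'-\tau_j)+E_j(s).
$$
Adding to this the preceding inequalities for all $i<j$ proves the claim.

We have $\int\tr E_j\le3\nu_j\ell_{j+1}$. Here $\nu_0\ell_1\le C\delta r_J$. For $j\ge1$, the bound $u_{j+1}\le80r_j$ gives
$$
\nu_j\ell_{j+1}=300\,\delta\,u_{j+1}\frac{r_{j+1}}{r_j}\le300\,\delta\,\big(u_{j+1}+80(r_{j+1}-r_j)\big).
$$
Summing over $j$ and using Lemma~\ref{proj}, we get
\begin{equation}\label{theta}
\Theta_*:=\int_\RR\tr(PQ+E)\le C\delta\,r_J\le C\,\Phi(u_J).
\end{equation}

\smallskip\noindent{\bf Conclusion.}
By \eqref{bal} and Lemma~\ref{matrix}, the interval $[-T,T]$ contributes at most $C\Theta_*$ to \eqref{dist}. To handle the rest, let $\bar P(s)$ be the average of $P$ over $[s-T,s+T]$. Then $\bar P(0)=\frac12I_n$ and $\bar P'(s)\ge-D_J(s-T)/\ell_J$. Since $\nu_J\le1/4$,
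$$
\bar P(s)\ge\tfrac14I_n\quad(s\ge0),\qquad\bar P(s)\le\tfrac34I_n\quad(s\le0).
$$
Therefore
\begin{align*}
\tr Q(s)&\le\frac4{\ell_J}\int_{s-\ell_J}^s\tr\big(P(y)Q(s)\big)\,dy\qquad(s\ge T),\\
\tr P(s)&\le\frac4{\ell_J}\int_s^{s+\ell_J}\tr\big(P(s)Q(y)\big)\,dy\qquad(s\le-T).
\end{align*}
Inequality \eqref{inv} applies to both integrands, so each half-line contributes at most $8\Theta_*$ to \eqref{dist}. By \eqref{theta}, the standard normal vector $Z$ satisfies $d(X,Z)\le C\Phi(u_J)$, as required. \qed

\section{Proof of Theorem~\ref{main}: the lower bound}\label{sec:lower}

The examples are built from unions of short intervals.

\begin{lemma}\label{comb}
Let $S\subset\RR$ consist of $M\ge2$ points at mutual distances at least $M^2\eta$, where $\eta>0$. If $X$ is uniformly distributed on $S+[0,\eta]$, then $\rho(X)\ge\frac12\log M-\log3$.
\end{lemma}

\begin{proof}
We have $h(X)=\log(M\eta)$. Put $\Delta=M^2\eta$, and let $Z$ be normal with $h(Z)=\log r$. If $r\ge\Delta$, then $d(X,Z)\ge\frac12(h(Z)-h(X))\ge\frac12\log M$.

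Suppose that $r<\Delta$. Let $g$ be the density of the sum of $Z$ and a uniform variable on $[0,\eta]$. It is unimodal, and $\max g\le\min(1/\eta,2/r)\le\sqrt{2/(\eta r)}$. By unimodality, the values of $g$ on a $\Delta$-separated set sum to at most $\max g+1/\Delta\le3/\sqrt{\eta r}$. So the density of $X+Z$ is at most $3/(M\sqrt{\eta r})$, which gives the claim.
\end{proof}

We recall two classical facts about polynomials. First, the sizes of the non-constant irreducible factors of a polynomial $p$ of size at most $u$ add up to at most $2u$. Indeed, the Mahler measure is multiplicative and lies between $2^{-\deg p}\|p\|$ and $\|p\|$. Second, if $p\in\ZZ[x]$ is irreducible of degree $m\ge1$, and $q\in\ZZ[x]$ is non-zero of smaller degree, then
\begin{equation}\label{res}
m\,\|p\|^m\|q\|^m\big(|p(\lambda)|+|q(\lambda)|\big)\ge1.
\end{equation}
To see this, note that their resultant is a non-zero integer. Column operations turn the last column of the Sylvester matrix into one with entries $\lambda^ip(\lambda)$ and $\lambda^iq(\lambda)$, and each cofactor is at most $\|p\|^m\|q\|^m$ in absolute value.

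Put $\kappa=\log(1/|\lambda|)$. If $X$ is uniform on a compact set $A\subset\RR$, then
$$
d(X,\lambda X)\le\log\big(|A+\lambda A|/|A|\big)+\kappa/2.
$$
In both examples, $X$ is uniform on $A=\{q(\lambda):q\in\mathcal B(m,N)\}+[0,\eta]$, and we use the inclusion $\mathcal B(m,N)+x\,\mathcal B(m,N)\subset\mathcal B(m+1,2N)$.

\smallskip\noindent{\bf First example.}
Let $p$ be irreducible, of degree $m\ge1$ and size $v$, with $p(0)\ne0$. Suppose that $|p(\lambda)|\le e^{-\ell}$, where $100v^2\le\ell<\infty$. We show that
\begin{equation}\label{ex1}
d(X,\lambda X)\le3v,\qquad\rho(X)\ge\ell/20,
\end{equation}
for the choice $N=\lceil e^{\ell/(8m)}\rceil$ and $\eta=2Ne^{-\ell}$.

Put $M=N^m$, so that $e^{\ell/8}\le M\le e^{\ell/7}$. If $q$ is a difference of distinct members of $\mathcal B(m,N)$, then $\|q\|\le mN$. So \eqref{res} gives
$$
|q(\lambda)|\ge e^{-2v^2}M^{-1}-e^{-\ell}\ge e^{-\ell/2}\ge M^2\eta.
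$$
By Lemma~\ref{comb}, $\rho(X)\ge\ell/16-\log3\ge\ell/20$.

Split the box $\mathcal B(m+1,2N)$ into maximal arithmetic progressions with difference $p$. Their initial terms are the elements $q$ for which $q-p$ is outside the box, so there are at most $\|p\|(2N)^m$ of them. Each progression has at most $2N$ terms, so its values at $\lambda$ lie in an interval of length $\eta$. Hence
$$
|A+\lambda A|\le3\eta\,\|p\|(2N)^m\le3e^v|A|.
$$
Finally, $\frac12\le|p(\lambda)-p(0)|\le|\lambda|\,\|p\|$, which gives $\kappa\le v$. This proves \eqref{ex1}.

If $p(\lambda)=0$, then $\ell$ may be taken arbitrarily large. By the first fact above,
\begin{equation}\label{alg}
\Phi(u)=\infty\quad\text{implies}\quad\omega_\lambda(6u)=\infty.
\end{equation}

\smallskip\noindent{\bf Second example.}
This is a thickening of the example in \cite{KL}. Let $u\ge12+\kappa$, $m=\lfloor u\rfloor$ and $N=2^m$. If $\Phi(3u)<\infty$, the members of $\mathcal B(m,N)$ take distinct values at $\lambda$. For small $\eta$, Lemma~\ref{comb} then gives $\rho(X)\ge u^2/5$. Also $|A+\lambda A|\le2\eta(2N)^{m+1}=4^{m+1}|A|$, so $d(X,\lambda X)\le3u$. If $\Phi(3u)=\infty$, we use \eqref{alg} instead. In either case, examples on the line show that
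\begin{equation}\label{ex2}
\omega_\lambda(18u)\ge u^2/5.
\end{equation}

\smallskip\noindent{\bf Combining the examples.}
For a vector with independent coordinates $X_i$, we have
\begin{equation}\label{prod}
d(X,\lambda X)=\sum_id(X_i,\lambda X_i),\qquad\rho(X)\ge\sum_i\rho(X_i).
\end{equation}
The second relation holds because, for normal $Z$, the chain rule gives $h(X+Z)\ge\sum_ih(X_i+Z_i\,|\,Z_1,\dots,Z_{i-1})$ and $h(Z)=\sum_ih(Z_i\,|\,Z_1,\dots,Z_{i-1})$.

Let $u\ge12+\kappa$ and $\Phi(u)<\infty$. Factor a polynomial attaining $\Phi(u)$ as $a\,x^j\prod_ip_i$, where $a\in\ZZ$ and the $p_i$ are irreducible and non-constant, with $p_i(0)\ne0$. Let $v_i$ be the size of $p_i$, and put $\beta_i=-\log|p_i(\lambda)|$. Then $\sum v_i\le2u$ and $\Phi(u)\le u^2+\sum\beta_i$.

The indices with $\beta_i<100v_i^2$ contribute at most $400u^2$ to the last sum. For each of the other indices take the variable from \eqref{ex1}, and use these variables as independent coordinates. By \eqref{prod} and \eqref{ex2},
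$$
\Phi(u)\le401u^2+20\,\omega_\lambda(6u)\le2025\,\omega_\lambda(18u).
$$
By \eqref{alg}, this also holds when $\Phi(u)=\infty$. Taking $u=t/18$ and using \eqref{phi}, we obtain $\Phi(t/C)\le\omega_\lambda(t)$. \qed

\section{Proofs of the corollaries}\label{sec:cor}

\begin{proof}[Proof of Corollary~\ref{arith}]
The function $\Phi_\lambda$ is finite everywhere exactly when $\lambda$ is transcendental. This gives the first assertion, and the bound $\omega_\lambda(t)\ge ct^2$ is \eqref{ex2}.

The bound $\Phi_\lambda(u)=O(u^2)$ for almost every $\lambda$ is due to Nesterenko \cite{Nes}; we include a short argument. Let $v$ be a positive integer, and let $p$ be irreducible and non-constant, of size at most $v$. By \eqref{res} with $q=p'$, we have $|p'|\ge\frac12e^{-3v^2}$ on the set of $\lambda\in[-1,1]$ where $|p(\lambda)|\le e^{-8v^2}$. Since $p$ takes each value at most $v$ times, this set has measure at most $4ve^{-5v^2}$. There are at most $(3e^v)^{v+1}$ such polynomials. By the Borel--Cantelli lemma, almost every $\lambda$ has a constant $C_\lambda$ such that $-\log|p(\lambda)|\le8v^2+C_\lambda$ for all such $v$ and $p$. Factorization now gives $\Phi_\lambda(u)\le128u^2+C_\lambda u$.

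Finally, if $p\ne0$ has degree at most $m$ and $\|p\|\le N$, where $m\ge1$ and $N\ge16$, then by \cite{Wal}
$$
-\log|p(\pi)|\le Cm(\log N+m\log m)(1+\log m).
$$
Reversing the order of the coefficients gives $\Phi_{1/\pi}(u)=O(u^2\log^2u)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{rev}]
For the first assertion, we may assume that $\omega=\omega_\lambda(t)$ is finite. By Lemma~\ref{approx}(b), there are normal vectors $Z_1,Z_2$ with $d(X,Z_1)\le\omega$ and $d(Y,Z_2)\le\omega$. Applying a volume-preserving map to each of the pairs $(X,Z_1)$ and $(Y,Z_2)$, we may assume that $Z_1$ and $Z_2$ have scalar covariance matrices. By submodularity,
$$
h(X+Y)\le h(Z_1+Z_2)+[X:Z_1]+[Y:Z_2]\le h(Z_1+Z_2)+4\omega.
$$
Also $H(Z_1+Z_2)=H(Z_1)+H(Z_2)\le e^{4\omega/n}(H(X)+H(Y))$. This gives $R=12\omega$.

Conversely, let $d(X,\lambda X)\le t$, and let $Y$ be normal with $h(Y)=h(X)$. Then $d(Y,\lambda Y)\le t$ by the entropy power inequality, and $H(T_1X+T_2Y)\ge e^{2\rho(X)/n}H(X)$ for all $T_1,T_2$. Hence $R\ge2\rho(X)-n\log2\ge2\rho(X)-2t$.
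\end{proof}

\begin{proof}[Proof of Corollary~\ref{sets}]
Let $X$ be uniform on $A$. Then $d(X,\lambda X)\le t$, $n\le3t$ and $|\lambda|^{-n/2}\le e^t$. We may assume that $\omega=\omega_\lambda(t)$ is finite and, after a linear map, that $d(X,Z)\le\omega$ for the standard normal vector $Z$. In particular, $|A|$ is within a factor $e^{2\omega}$ of $(2\pi e)^{n/2}$.

Let $B$ be the centered ball of radius $\sqrt{2n}$, and let $Z_B$ be $Z$ conditioned to lie in $B$. Since $\mathbb P(Z\in B)\ge\frac12$, concavity of entropy gives $[Z_B:X]\le2[Z:X]\le4\omega$. The density of $X+Z_B$ at $x$ is at most $2(2\pi)^{-n/2}|A\cap(x+B)|/|A|$. Hence some set $A'=A\cap(x+B)$ satisfies
$$
|A'|\ge\tfrac12(2\pi)^{n/2}e^{-4\omega}\ge e^{-C(\omega+t)}|A|.
$$

Take a maximal family of disjoint sets $a+\lambda A'$ with $a\in A$. It has at most $|A+\lambda A|/|\lambda A'|\le e^{C(\omega+t)}$ members, and by maximality the corresponding balls $a+2B$ cover $A$. Since $|2B|\le C^ne^{2\omega}|A|$, each of these is covered by at most $e^{C(\omega+t)}$ balls of volume $|A|$. It remains to apply Theorem~\ref{main} and \eqref{phi}.
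\end{proof}

\section{Remarks}\label{sec:rmk}

Theorem~\ref{main} contains the theorem of Conlon and Lim \cite{CL}. Let $\lambda$ be transcendental, and let $S\subset\RR$ be finite, with $\#(S+\lambda S)=K\,\#S$. Fix $\lambda_0\in(\frac12,1)$ with $\Phi_{\lambda_0}(u)=O(u^2)$. The $\mathbb Q(\lambda)$-span of $S$ admits an additive injection into $\RR$ that turns multiplication by $\lambda$ into multiplication by $\lambda_0$. So we may assume that $\lambda=\lambda_0$. For small $\eta$, the uniform distribution on $S+[0,\eta]$ has $d(X,\lambda X)\le\log(3K)$. Lemma~\ref{comb} and Theorem~\ref{main} then give $\log\#S\le C\log^2(3K)$.

For a fixed $K>1$ in \eqref{hyp} and almost every $\lambda$, Corollary~\ref{rev} gives \eqref{repi} with a constant that grows exponentially in $n$. No weight gives a slower growth. Indeed, take the one-dimensional example behind \eqref{ex2}, with $18u=\frac n2\log K$ and $n$ large, and append $n-1$ independent normal coordinates. By \eqref{prod}, the resulting vector satisfies \eqref{hyp} and has $\rho(X)\ge cn^2\log^2K$. Thus one weighted sum never yields the dimension-free constant that log-concavity provides in \cite{BM1}.

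Finally, both $d(X,\lambda X)$ and $\rho(X)$ are at least $\frac n2\log2$. We do not know whether the upper bound of Theorem~\ref{main} remains true for large $t$, uniformly in $n$, when their values at a normal vector are subtracted from both. In any fixed dimension this makes no difference.

\end{document}
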